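# Continuous replica-symmetry breaking in the zero-field Sherrington–Kirkpatrick model: Large orders and summation of the perturbation expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Parisi solution is not known in closed form and is often calculated from perturbation expansions. We prove that two such expansions, suitably summed, are exact for the Sherrington–Kirkpatrick model in zero field. The coefficients of the free energy in powers of $\tau=1-T$ behave as $\pi^{-1/2}e^{-3\pi^2/8}(-8/\pi^2)^n\,\Gamma(n-\frac12)$, so the glassy free energy has no analytic continuation through the critical point. The Borel transform is holomorphic off the cut $(-\infty,-\pi^2/8]$, as Crisanti and Rizzo conjectured. An explicit summation of the series in $\tau$ gives the exact free energy and order parameters at every $0<T<1$. Contrary to another conjecture of the same authors, the overlap distribution is analytic inside its support at these temperatures. Finally, the expansion of Janiš, Kauch and Klíč in powers of the order-parameter function, conformally reweighted and restricted to an explicit class of trial states, converges geometrically to the free energy, uniformly in $0\le T<1$.

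## I. Introduction

The glassy phase of a mean-field spin glass can require a whole function as its order parameter. In the Sherrington–Kirkpatrick (SK) model this function minimizes Parisi's functional [1], which gives the exact free energy [2] and has a unique minimizer [3]. In zero field the minimizer breaks replica symmetry continuously. Zhou proved this just below the critical temperature $T_c=1$ [4], Lopatto for all $0<T<1$ [5], and H.-B. Chen at $T=0$ [6]. These theorems describe the shape of the solution but do not calculate it.

Quantitative knowledge comes from approximations. Asymptotic and numerical studies find that schemes with finitely many replica levels converge as a power of the number of levels [7]. Crisanti and Rizzo [8] instead expanded in $\tau=1-T$, reached order thirty in the free energy, and extrapolated with Padé approximants. They ended with three conjectures:

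1. The series in $\tau$ diverge.
2. The singularities of the Borel transform of the free energy lie on the cut $(-\infty,-\pi^2/8]$. They traced this cut to the complex zeros of $\cosh$.
3. Parisi's function $q(x)$ is analytic at no point below its plateau.

To our knowledge, the growth of the coefficients has not been determined rigorously, nor has the series been shown to determine the solution at any temperature.

Janiš, Kauch and Klíč [9] regarded expansions around $T_c$ as limited to its vicinity. They sought a systematic scheme for the whole glassy phase, including $T=0$, and proposed to expand around the one-level (1RSB) functional in powers of the continuous order-parameter function. They derived two corrections and evaluated the first. Convergence was left open.

Our aim is to show that both expansions determine the exact zero-field solution. For the coefficients $f_n$ of the free energy in powers of $\tau$ we prove

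$$
f_n=\frac{e^{-3\pi^2/8}}{\sqrt\pi}\Big(-\frac{8}{\pi^2}\Big)^{n}\,\Gamma\big(n-\tfrac12\big)\Big[1+O\Big(\frac{\ln^3 n}{n}\Big)\Big].\tag{1}
$$

This establishes the first conjecture for the free energy. We also prove the second, disprove the third at every $0<T<1$, and sum the divergent series to the exact free energy at all these temperatures. For a reweighted form of the expansion of Ref. [9] we obtain a geometric error bound that is uniform down to $T=0$. Deducing large orders from a dispersion relation is the method of Bender and Wu [10]. The main work here is to construct the Parisi solution at complex temperatures and to compute its exponentially small discontinuity.

Section II introduces the functional and the known results we use. The stationarity equations are analyzed in Sec. III and solved at complex temperatures in Sec. IV. The discontinuity is computed in Sec. V, and the expansion in the order-parameter function is treated in Sec. VI. The theorems are stated and their proofs completed in Sec. VII. Section VIII concludes.

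## II. Free-energy functional

For independent standard Gaussian couplings $J_{ij}$ and $\beta=1/T$, let

$$
f=-\lim_{N\to\infty}\frac TN\,\mathsf E\ln\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\frac{\beta}{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j\Big).
$$

At $T=0$, $f$ denotes the limit $T\to0$, which is the ground-state energy.

Let $\alpha$ be a distribution function on $[0,1]$ that equals $1$ on $[q,1]$. Put $\epsilon=\beta^2q$ and $m(s)=\alpha(qs)$ for $0\le s<1$. Primes denote derivatives in the field $h$, and $\dot m=dm/ds$. Parisi's equation and functional are

$$
\partial_su+\frac\epsilon2\big(u''+m(s)u'^2\big)=0,\qquad u(1,h)=\ln\cosh h,\tag{2}
$$

$$
\Phi(T;\epsilon,m)=\ln2+\frac{(1-T^2\epsilon)^2}{4T^2}-\frac{T^2\epsilon^2}{2}\int_0^1s\,m(s)\,ds+u(0,0).\tag{3}
$$

Write $B=u'$, $C=u''$, $D=u'''$ and $\mathcal L=\partial_s+\epsilon(\frac12\partial_h^2+mB\partial_h)$. Then

$$
\mathcal LB=0,\qquad \mathcal LC=-\epsilon mC^2,\qquad \mathcal LD=-3\epsilon mCD.\tag{4}
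$$

For a function $\phi(s,h)$ define $\langle\phi\rangle_s=w(0,0)$, where $\mathcal Lw=0$ on $[0,s]$ and $w(s,\cdot)=\phi(s,\cdot)$. For real parameters this is $\mathsf E\,\phi(s,H_s)$, where $dH=\epsilon mB\,ds+\sqrt\epsilon\,dW$, $H_0=0$, and $W$ is a Brownian motion.

We use the following known results.

**(A)** [2,3] We have $-\beta f=\min_\alpha\Phi$, and the minimizer is unique. The functional is jointly continuous in $T>0$ and $\alpha$, with the weak topology on $\alpha$. All field derivatives of $u$ are bounded, uniformly in $\alpha$ and for bounded $\beta$. Moreover $|B|\le1$ and $0<C\le1$.

**(B)** [5, Theorems 1.1, 1.2 and Lemma 2.6] For $0<T<1$ the minimizing measure has support $[0,q]$ with $0<q<1$. The function $m$ extends smoothly to $[0,1]$, with $m(0)=0$ and $m(1)<2-\sqrt2$. Thus the only atom is at $q$. For all $s\in[0,1]$, $\langle B^2\rangle_s=qs$.

**(C)** [5, Propositions 3.1 and 4.1] For this minimizer and $0<s<1$, put $G=-D/(2C)$ and $Q=G'-mC$. On $h\ge0$ we have $mB\le G\le1$ and $0\le Q\le 1$, and $G^2+mC-2Q$ is nondecreasing. The density of $H_s$ is $e^{mu-V}$ with $V$ even and convex.

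Norms are supremum norms, $Z$ is a standard Gaussian variable, and $K,c$ are positive constants that may change from line to line. We set $S=\pi^2/8$.

## III. Stationarity equations

Itô's formula gives

$$
\frac{d}{ds}\langle\phi\rangle_s=\langle\mathcal L\phi\rangle_s.\tag{5}
$$

If $\phi$ is a polynomial in $B,C,D,\dots$, then $\mathcal L\phi=\epsilon(\phi_0+m\phi_1)$ for two other such polynomials. In particular, $\mathcal L(B^2)=\epsilon C^2$ and $\mathcal L(C^2)=\epsilon(D^2-2mC^3)$. Hence

$$
\langle B^2\rangle_s=\epsilon s\,C(0,0)^2+2\epsilon^2\int_0^s(s-r)\langle C^3\rangle_r\,(R-m)(r)\,dr,
\qquad R(\epsilon,m)(s)=\frac{\langle D^2\rangle_s}{2\langle C^3\rangle_s}.\tag{6}
$$

By (B), the minimizer satisfies the familiar equations [5,8,9]

$$
m=R(\epsilon,m),\qquad C(0,0)=T.\tag{7}
$$

It follows that $\langle C^2\rangle_s=T^2$ and $\langle C^3\rangle_s\ge T^3$. Also $T^2\le\langle C\rangle_1=1-q$, so $\epsilon\to0$ as $T\to1$.

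The minimizer is a stationary point of $\Phi$ in the unconstrained variables $(\epsilon,m)\in\mathbb R\times C[0,1]$. Indeed, $\delta\Phi/\delta m(s)=\frac\epsilon2(\langle B^2\rangle_s-T^2\epsilon s)=0$. Also $\partial_\epsilon\Phi=0$, because $q\in(0,1)$ can be varied in both directions at fixed $m$.

Let $P_z$ be convolution with the Gaussian of variance $z$. The equations for $u$ and $w$ take the form

$$
u(s)=P_{\epsilon(1-s)}\ln\cosh+\frac\epsilon2\int_s^1m(r)\,P_{\epsilon(r-s)}B(r)^2\,dr,\tag{8a}
$$

$$
w(t)=P_{\epsilon(s-t)}\phi(s)+\epsilon\int_t^sm(r)\,P_{\epsilon(r-t)}[Bw'](r)\,dr.\tag{8b}
$$

The field derivative of (8a) is a closed equation for $B$. If $|\arg z|$ stays a fixed distance below $\pi/2$, then

$$
\|P_z\phi\|\le K\|\phi\|,\qquad\|(P_z\phi)'\|\le K|z|^{-1/2}\|\phi\|.\tag{9}
$$

**Proposition 1.** *The minimizer $(\epsilon,m)\in\mathbb R\times C[0,1]$ and the free energy are real analytic in $T\in(0,1)$. For each such $T$, $m(s)$ is real analytic on $0<s<1$.*

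*Proof. Step 1: the equations are analytic and Fredholm.* Consider the equations for $B$ and $w$ in a space of continuous functions with any fixed number of bounded continuous field derivatives. They are holomorphic in $\epsilon$, $m$ and the unknowns. By (9), their linearizations in the unknowns are the identity plus a Volterra operator with an integrable kernel bound, so they are invertible.

The implicit function theorem therefore makes $B$, $\Phi$ and all polynomial averages bounded and holomorphic in a complex neighborhood of the minimizer. By (5), $R$ is a bounded holomorphic map into $C^1[0,1]$. Its derivative is thus compact as a map into $C[0,1]$. Consequently the derivative of $(\epsilon,m)\mapsto(C(0,0),m-R)$ is Fredholm of index zero.

*Step 2: the kernel is trivial.* This is an infinitesimal counterpart of the strict convexity proved in Ref. [3]. Let $(\delta\epsilon,\delta m)$ be a real vector in the kernel, and let $\delta B$ be the resulting variation of $B$. Compare the varied and unvaried systems at equal values of $\epsilon s$, using the same Brownian motion in that clock. The variations of $m$ and $B$ are then

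$$
\eta=\delta m-\frac{\delta\epsilon}{\epsilon}\,s\dot m,\qquad v=\delta B-\frac{\delta\epsilon}{\epsilon}\,s\,\partial_sB.
$$

From (4), and from $D=-2BC$ at $s=1$,

$$
\mathcal Lv=-\epsilon(mCv+\eta BC),\qquad v(1,\cdot)=-\delta\epsilon\,(1-m(1))\,BC.
$$

Let $Y$ be the variation of $H$, so that $M=v+CY$ is the variation of $B(s,H_s)$. Then $dY=\epsilon(\eta B+mM)\,ds$ and $Y_0=0$. By (6), the variation of $\langle B^2\rangle$ at fixed $\epsilon s$ vanishes. Thus $\mathsf E[BM]=0$ for $s<1$, and by continuity for $s=1$.

Put $\psi=v/C$. Itô's formula gives

$$
dM=\sqrt\epsilon\,\Big(C\psi'+\frac{DM}{C}\Big)dW,\qquad
d\psi=-\epsilon\Big(\eta B+\frac{D\psi'}{C}\Big)ds+\sqrt\epsilon\,\psi'\,dW.
$$

The drift of $M\psi$ is therefore $\epsilon(C\psi'^2-\eta BM)$. We may take expectations, since $M$ is bounded, $H_s$ has Gaussian tails, and by (4)

$$
C(s,h)\ge\mathsf E[\cosh^{-2}H_1\mid H_s=h]\ge ce^{-2|h|}.
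$$

The function $\psi$ is odd, so $M\psi=0$ at $s=0$. At $s=1$ it is a constant multiple of $B$, so $\mathsf E[M\psi]=0$ there too. Hence

$$
\int_0^1\mathsf E[C\psi'^2]\,ds=0.
$$

Since $H_s$ has full support for $s>0$, we get $\psi'=0$ and then $v=0$. The terminal condition and $m(1)<1$ give $\delta\epsilon=0$. The equation for $v$ gives $\eta=0$, so $\delta m=0$.

*Step 3: the minimizer lies on the analytic branch.* By Steps 1 and 2, Eq. (7) has a locally unique solution, analytic in $T$. It remains to show that the minimizer is continuous in $T$.

If $T_n\to T$, the minimizing measures converge weakly by (A). Their atoms have mass at least $\sqrt2-1$, and the limit has only one atom. Hence $q(T_n)\to q(T)$, and $m_n(s)\to m(s)$ for $s<1$. The convergence is uniform, because (5), (7) and $\langle C^3\rangle_s\ge T^3$ bound $\dot m_n$ uniformly.

*Step 4: analyticity in $s$.* We use Angenent's parameter trick [11]. Let $\varphi_\lambda(s)=s+\lambda s(1-s)$, and replace $\epsilon$ by $\epsilon\dot\varphi_\lambda(s)$ in (2) and in $\mathcal L$. The variance $\epsilon(r-s)$ in (8) becomes $\epsilon(r-s)[1+\lambda(1-r-s)]$. Thus the modified system (7) is holomorphic also in small complex $\lambda$.

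For real $\lambda$ it is solved by $(\epsilon,m\circ\varphi_\lambda)$. By the implicit function theorem, $m(s+\lambda s(1-s))$ is analytic in $\lambda$ near zero, for each $s$. ∎

## IV. Complex temperatures

We now solve (7) for small $\epsilon$ on the Riemann surface of the logarithm. Fix $0<\kappa<\pi/12$. Call an angle $\theta$ *admissible* for $\epsilon$ if

$$
|\theta|\le\frac\pi2-\kappa,\qquad|\arg\epsilon-2\theta|<\frac\pi2-\kappa.
$$

Such angles exist whenever $|\arg\epsilon|<3\pi/2-3\kappa$. For $\rho<\pi/2$ consider the slanted strip

$$
\Omega_\theta^\rho=\{iy+re^{i\theta}:\ |y|<\rho,\ r\in\mathbb R\}.
$$

There $\ln\cosh$ is holomorphic and $\|\tanh\|\le K/(\pi/2-\rho)$. For $\arg z=\arg\epsilon$ define

$$
P_z\phi(h)=\frac1{\sqrt{2\pi z}}\int_{e^{i\theta}\mathbb R}e^{-k^2/2z}\phi(h+k)\,dk.
$$

The bounds (9) hold for bounded holomorphic functions on the strip. Picard iteration therefore solves the equation for $B$, with $\|B\|\le K\|\tanh\|$, provided that

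$$
|\epsilon|^{1/2}\,\|m\|\,\|\tanh\|\le c.\tag{10}
$$

Under the same condition, iteration solves (8b) in the norm $\|w\|+\|w'\|$ on a slightly narrower strip. Cauchy's estimates bound all field derivatives on still narrower strips. The differential equations thus hold classically, with complex derivatives in $h$.

The solutions do not depend on the admissible angle. For a given $h$, the admissible $\theta$ with $h\in\Omega_\theta^\rho$ form an interval. If $\phi$ is holomorphic with at most linear growth on the union of the strips, Cauchy's theorem shows that $P_z\phi(h)$ is the same for all these $\theta$. By induction, every Picard iterate is a single function on that union.

Taking $\rho=3/2$, we obtain bounded holomorphic continuations of $u(0,0)$, $C(0,0)$ and the polynomial averages to small $\epsilon$ in the sector and complex $\|m\|<2$. They commute with complex conjugation, and (5) persists by the identity theorem.

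**Lemma 2.** *For every $\gamma<3\pi/2$ there is $r>0$ such that $\epsilon$, $m$ and $f$ continue from small $\tau>0$ to bounded holomorphic functions on $0<|\tau|<r$, $|\arg\tau|<\gamma$. There they have asymptotic power series in $\tau$, and $(\epsilon,m)$ is a stationary point of $\Phi(1-\tau;\cdot)$.*

*Proof.* The differential equations give $C(s,0)=1+O(\epsilon)$ and $\langle\phi\rangle_s=\phi(s,0)+O(\epsilon)$, while $D(s,0)=0$. Hence $\|R\|\le K|\epsilon|$ for $\|m\|<2$. By Cauchy's estimate, $R$ is a contraction of the unit ball with constant $O(\epsilon)$. Its fixed point $m_\epsilon$ is holomorphic in $\epsilon$, and (5) gives

$$
\|m_\epsilon\|+\|\dot m_\epsilon\|\le K|\epsilon|.\tag{11}
$$

Suppose that $m_\epsilon$ equals a rational polynomial in $\epsilon,s$ up to $O(\epsilon^k)$, as it does for $k=1$. Substitute

$$
B(s)=\tanh+\epsilon\int_s^1\big(\tfrac12B''+mBB'\big)\,dr
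$$

repeatedly into itself, using Cauchy's estimates near $h=0$. This shows that $B$ is a rational polynomial in $\epsilon,s,\tanh h$ up to $O(\epsilon^{k+1})$. The same argument applies to $w$. The denominator of $R$ is $2+O(\epsilon)$, so $m_\epsilon=R$ is a rational polynomial up to $O(\epsilon^{k+1})$. This recursion generates the perturbation series.

At first order $\langle D^2\rangle_s=4\epsilon s+O(\epsilon^2)$, so $m_\epsilon(s)=2\epsilon s+O(\epsilon^2)$. Two field derivatives of (8a) then give

$$
C(0,0)=(1-\epsilon+2\epsilon^2)+\epsilon\int_0^1 m_\epsilon\,ds+O(\epsilon^3).
$$

The second equation in (7) thus reads $\tau=\hat\tau(\epsilon)$, where

$$
\hat\tau(\epsilon)=1-C(0,0)=\epsilon-3\epsilon^2+O(\epsilon^3).\tag{12}
$$

On slightly smaller sectors $d\hat\tau/d\epsilon=1+O(\epsilon)$. The map $\epsilon\mapsto\tau+\epsilon-\hat\tau(\epsilon)$ is then a contraction of the disc $|\epsilon-\tau|\le|\tau|^{3/2}$, which yields the holomorphic inverse.

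For small $\tau>0$ the minimizer has small $\epsilon$ and $\|m\|\le1$, so it coincides with this solution. We continue $f$ by $f=-(1-\tau)\Phi$. Stationarity extends from $\tau>0$ by the identity theorem. ∎

Since $u(0,0)=\frac\epsilon2\int_0^1C(s,0)\,ds$, the recursion also shows that $f_n$ is rational for $n\ge2$.

## V. Discontinuity of the free energy

We compare the two continuations to $\epsilon=ae^{\pm i\pi}$ with $a>0$ small, using $\theta=\pm\pi/3$. Superscripts $\pm$ label them. The symbol $\Delta$ denotes their difference, plus minus minus, at the same function $m$.

Both strips contain the segment $h=iy$, $|y|<\rho$. On it, $\epsilon\partial_h^2=a\partial_y^2$. Both continuations therefore solve there a parabolic equation with a *real* diffusion constant and the same terminal data. They can differ only through the values at the ends of the segment. Write $\mathcal D=\partial_s+\frac a2\partial_y^2$.

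**Lemma 3.** *Let $A=49/75$. For $\|m\|\le1$,*

$$
|\Delta C(0,0)|+\|\Delta R\|\le Ke^{-A/a}.
$$

*Proof.* Work on $|y|\le\rho=7/5$, where all field derivatives are bounded. By (4), the vector $U=(\Delta B,\Delta C,\Delta D)$ vanishes at $s=1$ and satisfies

$$
|\mathcal DU|\le Ka\,(|U|+|\partial_yU|).\tag{13}
$$

Put $J=(|U|^2+\nu)^{1/2}$ with $\nu>0$. As a function of $U$, $J^{3/2}$ has gradient of norm at most $\frac32J^{1/2}$ and Hessian at least $\frac34J^{-1/2}$. Hence

$$
\mathcal D(J^{3/2})\ge\tfrac38aJ^{-1/2}|\partial_yU|^2-KaJ^{1/2}(J+|\partial_yU|)\ge-KaJ^{3/2}.
$$

The function $\Theta=\cosh(\rho y/a)\,e^{-\rho^2(1+s)/2a}$ solves $\mathcal D\Theta=0$ and is at least $\frac12$ on $|y|=\rho$. The maximum principle, followed by $\nu\to0$, gives $|U|^{3/2}\le K\Theta$.

Now let $w$ solve (8b) with $\phi=D^2$ or $\phi=C^3$. The vector $(\Delta B,\Delta w)$ satisfies (13) on $[0,s]$, and its terminal value is bounded by $K|U(s,\cdot)|$. The same argument gives $|\Delta w|^{3/2}\le K\Theta$, uniformly in $s$. Finally, $\Theta(0,0)^{2/3}=e^{-A/a}$. ∎

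This exponent is not sharp, but $2A>S$. By stationarity, errors in the order parameters enter the free energy only quadratically. We therefore need a sharp estimate only at fixed $m$.

**Lemma 4.** *Suppose $\|m\|+\|\dot m\|=O(a)$, and put $\ell=\ln(1/a)$. Then*

$$
\Delta u(0,0)=2\pi i\sqrt{\frac{a}{\pi S}}\;e^{-S/a}\,\big[1+O(a\ell^3)\big].
$$

*Proof.* Widen the strips to $\rho=\pi/2-a/2$. Then $\|\tanh\|\le K/a$, so (10) still holds and $\|B\|\le K/a$. By (9), the integral term in the equation for $B$ is $O(a^{-1/2})$.

The integral of $|\tanh|$ over any unit segment of direction $\theta$ in the strip is $O(\ell)$. Hence $\|P_z\tanh\|\le K\ell|z|^{-1/2}$, and

$$
\|B(s)\|\le K\min\Big\{\frac1a,\ \frac{\ell}{\sqrt{a(1-s)}}\Big\},\qquad\int_0^1\|B(s)\|^2\,ds\le\frac{K\ell^3}{a}.
$$

Let $u_0=P_{\epsilon(1-s)}\ln\cosh$. On the segment $|y|\le\pi/2-a$ we have $|u_0|\le K\ell$, and (8a) gives $|u-u_0|\le Ka\ell^3$.

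We remove the gradient term by the Cole–Hopf substitution $\Psi=\int_0^ue^{mv}\,dv$. It satisfies

$$
\mathcal D\Psi=\dot m\int_0^uve^{mv}\,dv,\qquad|\Psi-u_0|\le Ka\ell^3.
$$

Integrating along the segment from $u^-$ to $u^+$ gives

$$
\Delta\Psi=\Delta u\,[1+O(a\ell)],\qquad\mathcal D\Delta\Psi=\Lambda\,\Delta\Psi\quad\text{with }|\Lambda|\le Ka\ell.
$$

Also $\mathcal D\Delta u_0=0$, and both $\Delta\Psi$ and $\Delta u_0$ vanish at $s=1$.

Let $\sigma$ be the exit time of $y=\sqrt a\,W$ from the segment. By the Feynman–Kac formula,

$$
(\Delta\Psi-\Delta u_0)(0,0)=\mathsf E\Big[e^{-\int_0^\sigma\Lambda\,ds}\,\Delta\Psi-\Delta u_0\,;\ \sigma<1\Big],
$$

where the functions on the right are evaluated at the exit point. The integrand is $O(a\ell^3)$. The reflection principle gives

$$
\mathsf P(\sigma<1)\le4\,\mathsf P(\sqrt aZ>\pi/2-a)\le K\sqrt a\,e^{-S/a}.
$$

It remains to compute $\Delta u_0(0,0)$. Rotate the lines of integration to $\theta\to\pm\pi/2$, which is allowed because the singularities of $\ln\cosh$ are integrable. Each zero of $\cosh$ passed along the imaginary axis adds $\pm i\pi$ to the logarithm. Therefore

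$$
\Delta u_0(0,0)=2\pi i\sum_{k\ge0}\mathsf P\big(\sqrt a\,|Z|>(k+\tfrac12)\pi\big)=2\pi i\sqrt{\frac a{\pi S}}\;e^{-S/a}\,[1+O(a)].
$$

Combining these estimates proves the lemma. ∎

**Proposition 5.** *Regard $f$ as a function of $\tau$, and write $f(te^{i\pi})-f(te^{-i\pi})=-2\pi i\,\omega(t)$. As $t\downarrow0$,*

$$
\omega(t)=e^{-3S}\sqrt{\frac t{\pi S}}\;e^{-S/t}\,\big[1+O(t\ln^3(1/t))\big].\tag{14}
$$

*The corresponding discontinuities of $q$ and $m$ are $O(e^{-A/t})$.*

*Proof.* Let $m^\pm$ be the fixed points $m_\epsilon$ at $\epsilon=ae^{\pm i\pi}$. Since $R$ is a contraction, Lemma 3 gives $\|m^+-m^-\|\le Ke^{-A/a}$. Since $C(0,0)$ is Lipschitz in $m$, the complex conjugate numbers $\hat\tau(ae^{\pm i\pi})$ also differ by $O(e^{-A/a})$.

Choose $a$ so that their common real part is $-t$. By (12), $1/a=1/t+3+O(t)$. Near $-a$ we have $d\hat\tau/d\epsilon=1+O(a)$ and $\|\partial_\epsilon m_\epsilon\|\le K$. The solutions $(\epsilon,m)$ at $\tau=te^{\pm i\pi}$ therefore both lie within $Ke^{-A/a}$ of $(-a,m^+)$. This proves the last assertion, since $q=T^2\epsilon$.

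Each $\Phi^\pm(1+t;\cdot)$ is bounded and holomorphic for $|\epsilon+a|<a/10$ and $\|m\|<2$, and is stationary at its own solution. Taylor's formula gives

$$
f(te^{\pm i\pi})=-(1+t)\,\Phi^\pm(1+t;-a,m^+)+O(a^{-2}e^{-2A/a}).
$$

The error is negligible because $2A>S$. All terms of (3) except $u(0,0)$ are single valued, and Lemma 4 applies to $m^+$ by (11). Substituting $1/a=1/t+3+O(t)$ gives (14). ∎

## VI. Expansion in the order-parameter function

We turn to the functional of Ref. [9], in zero field and with smallest overlap zero:

$$
\mathcal F(\chi_0,\mu_0,X,\mu)=-\frac\beta4(1-\chi_0-X)^2+\frac{\mu_0\chi_0}4(2X+\chi_0)+\frac12\int_0^X\mu(x)(X-x)\,dx-g_\mu(X,0).
$$

Here

$$
\partial_xg_\mu=\tfrac12\big(g_\mu''+\mu(x)g_\mu'^2\big),\qquad g_\mu(0,h)=\frac1{\mu_0}\ln\mathsf E\Big[\big(2\cosh\beta(h+\sqrt{\chi_0}Z)\big)^{T\mu_0}\Big].
$$

A *trial state* has $\chi_0,X\ge0$, $\chi_0+X\le1$, $0<\mu_0\le\beta$, and a nonincreasing function $\mu$ on $(0,X]$ with

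$$
0\le\mu(x)\le\min\{\mu_0,\ 2/\sqrt x\}.\tag{15}
$$

At $T=0$ we require $\chi_0+X=1$ and $\mu_0<\infty$, drop the first term of $\mathcal F$, and replace $(2\cosh\beta h)^T$ by $e^{|h|}$.

The restriction $\mu\le2/\sqrt x$ will make the expansion uniform in temperature. We first show that it costs nothing. Growth bounds for the zero-temperature order parameter also appear in Ref. [12].

**Lemma 6.** *For $0\le T<1$, the supremum of $\mathcal F$ over trial states equals $f$.*

*Proof.* Let $T>0$. Then $\mathcal F=-T\Phi$ for the distribution function with $\beta\alpha(X-x)=\mu(x)$ almost everywhere, $\beta\alpha=\mu_0$ on $[X,X+\chi_0)$, and $\alpha=1$ beyond. Hence $\mathcal F\le f$. The minimizer corresponds to $X=q$, $\chi_0=1-q$, $\mu_0=\beta$. For it, (15) amounts to

$$
m(s)^2\,\epsilon(1-s)\le4.
$$

To prove this, fix $0<s<1$ and use (C). Let $C_0,Q_0$ be the values at $h=0$. The function $C^2G$ is odd and nonnegative for $h\ge0$. Integration by parts gives

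$$
0\le\langle V'C^2G\rangle=\langle C^2(Q+mC-4G^2+mBG)\rangle\le\langle C^2(Q+mC-3G^2)\rangle.
$$

By (C), $Q\le Q_0+\frac12(G^2+mC-mC_0)$ and $C\le C_0$. By (7), $\langle C^2G^2\rangle=\frac m2\langle C^3\rangle$. Therefore

$$
0\le\big(Q_0-\tfrac12mC_0\big)\langle C^2\rangle+\tfrac14m\langle C^3\rangle\le\big(Q_0-\tfrac14mC_0\big)\langle C^2\rangle.
$$

Equation (4) at $h=0$ reads $\partial_sC_0=\epsilon Q_0C_0$. Thus $-\partial_s(1/C_0)\ge\epsilon m/4$. Since $m$ is nondecreasing, $1/C_0\ge\epsilon(1-s)m/4$.

On the other hand, $C'=-2GC\le-m(B^2)'$, and $B\to1$ as $h\to\infty$. Integrating over $h\ge0$ gives $C_0\ge m$. The two inequalities yield the required bound.

Finally, consider a state with $\chi_0+X=1$. By the maximum principle, its values of $\mathcal F$ at temperatures $T$ and $0$ differ by at most $T\ln2$. Every zero-temperature trial state is a trial state for small $T$, and each minimizer above is a zero-temperature trial state. Letting $T\to0$ gives both inequalities at $T=0$. ∎

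Following Ref. [9], replace $\mu$ by $\xi\mu$ and expand:

$$
\mathcal F(\chi_0,\mu_0,X,\xi\mu)=\sum_{k\ge0}\xi^k\mathcal F_k.
$$

Here $\mathcal F_0$ is the 1RSB functional and $\mathcal F_k$ is homogeneous of degree $k$ in $\mu$. The terms $\mathcal F_1,\mathcal F_2$ are the corrections derived there.

**Lemma 7.** *There are absolute constants $d,K>0$ with the following property. For every $0\le T<1$ and every trial state, $\mathcal F(\chi_0,\mu_0,X,\xi\mu)-\mathcal F_0$ extends holomorphically to $\operatorname{dist}(\xi,[-2,2])<d$, with modulus at most $K$.*

*Proof.* Fix $\xi_0\in[-2,2]$ and let $g=g_{\xi_0\mu}$. The initial condition is 1-Lipschitz, so the maximum principle gives $|g'|\le1$. By (15), $g$ differs from the solution with $\xi=0$ by at most $4$.

Let $\mathbb E(x,y)$ be the propagator of $\frac12\partial_h^2+\xi_0\mu g'\partial_h$ from $y$ to $x$. It contracts the supremum norm, and we claim that

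$$
\|(\mathbb E(x,y)\phi)'\|\le K(x-y)^{-1/2}\|\phi\|.
$$

On the final subinterval of length $c(x-y)$, with $c\le\frac12$, the drift is at most $4\sqrt{2/x}$. Its product with the square root of that length is at most $4\sqrt{2c}$. For a small absolute $c$, Duhamel iteration with (9) gives the gradient bound on this subinterval. On the rest of $[y,x]$ we use the contraction property. This proves the claim.

For $\xi=\xi_0+\zeta$, the difference $v=g_{\xi\mu}-g$ must solve

$$
v(x)=\frac12\int_0^x\mu(y)\,\mathbb E(x,y)\big[\xi_0v'^2+\zeta(g'+v')^2\big](y)\,dy.
$$

Since $\int_0^x[y(x-y)]^{-1/2}dy=\pi$, the field derivative of the right side is bounded by

$$
K\big(\|v'\|^2+|\zeta|(1+\|v'\|)^2\big),
$$

and it obeys the corresponding Lipschitz estimate. The equation for $v'$ is therefore a contraction on a small ball for all complex $|\zeta|<d$, with $d$ absolute. The resulting $v$ is holomorphic in $\zeta$ and uniformly bounded. These local extensions agree for real $\xi$, hence on their overlaps. The remaining $\xi$-dependent term of $\mathcal F$ is linear and bounded. ∎

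## VII. Results

**Theorem 1.** *Let $\sum_nf_n\tau^n$ be the asymptotic expansion of the zero-field SK free energy as $\tau=1-T\downarrow0$.*

*(i) The coefficients satisfy (1). In particular, $f$ does not extend from $\tau>0$ to a function analytic at $\tau=0$.*

*(ii) The Borel transform $\hat f(\zeta)=\sum_nf_n\zeta^n/n!$ extends holomorphically to $\mathbb C\setminus(-\infty,-\pi^2/8]$ and is singular at $-\pi^2/8$. For small $\tau>0$,*

$$
f(\tau)=\int_0^\infty e^{-v}\hat f(\tau v)\,dv.
$$

*(iii) For every $0<\tau<1$,*

$$
f(\tau)=\lim_{\delta\downarrow0}\int_0^\infty e^{-v}\sum_{n\ge0}\frac{f_n\,(\tau v)^n}{n!\,\Gamma(1+\delta n)}\,dv,\tag{16}
$$

*where the sum converges for all $v$. With their own coefficients, the Edwards–Anderson parameter $q$ and each value $m(s)$, $0\le s\le1$, are given by the same formula.*

*Proof.* By Lemma 2, Cauchy's formula applies on a small disc of radius $r$ slit along the negative axis. It gives

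$$
f(\tau)=f_{\rm reg}(\tau)+\int_0^r\frac{\omega(t)}{t+\tau}\,dt,\tag{17}
$$

where $f_{\rm reg}=\sum_nc_n\tau^n$ is holomorphic for $|\tau|<r$. Hence

$$
f_n=c_n+(-1)^n\int_0^r\omega(t)\,t^{-n-1}\,dt.\tag{18}
$$

(i) Insert (14) and use

$$
\int_0^\infty t^{-n-1/2}e^{-S/t}\,dt=S^{1/2-n}\,\Gamma(n-\tfrac12).
$$

The error term of (14) gives a relative contribution $O(n^{-1}\ln^3n)$. The coefficient $c_n$ and the range $t>r$ contribute only $O(K^n)$.

(ii) For $|\zeta|<S$, Eq. (18) gives

$$
\hat f(\zeta)=\sum_n\frac{c_n\zeta^n}{n!}+\int_0^r\omega(t)\,e^{-\zeta/t}\,\frac{dt}t.
$$

This continues $\hat f$ to $\operatorname{Re}\zeta>-S$, and its Laplace integral is (17) for $0<\tau<r$.

For $|\vartheta|<\pi$, consider

$$
\frac1{2\pi i}\int e^{\zeta/\tau}f(\tau)\,\frac{d\tau}\tau,
$$

taken counterclockwise around a small sector $|\arg\tau-\vartheta|\le\pi/2+\nu$. For small $\nu>0$, Lemma 2 provides $f$ on this sector. The integral is holomorphic for $|\arg\zeta-\vartheta|<\nu$, and integrals with neighboring $\vartheta$ agree by Cauchy's theorem.

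At $\vartheta=0$ this transform sends $\tau^n$ to $\zeta^n/n!$ and $(t+\tau)^{-1}$ to $e^{-\zeta/t}/t$. By (17) it reproduces $\hat f$, which therefore extends to $|\arg\zeta|<\pi$. By (i) the radius of convergence of $\hat f$ is exactly $S$, so $-S$ must be singular.

(iii) By Proposition 1 and (17), $f_{\rm reg}$ is holomorphic near all of $[0,1)$. We combine Borel's method with Mittag-Leffler's [13]. Let $\mathcal H$ be the Hankel contour consisting of the unit circle and both sides of $(-\infty,-1]$, so that

$$
\frac1{\Gamma(1+\delta n)}=\frac1{2\pi i}\int_{\mathcal H}e^z z^{-\delta n}\,\frac{dz}z.
$$

For small $\delta$, the points $\tau z^{-\delta}$ lie in a thin sector around $(0,\tau]$, on which $f$ is bounded and holomorphic. We claim that the integral in (16) equals

$$
\frac1{2\pi i}\int_{\mathcal H}e^z f(\tau z^{-\delta})\,\frac{dz}z.\tag{19}
$$

Treat the two terms of (18) separately. For the first, termwise integration gives the entire function $\sum_nc_n\tau^n/\Gamma(1+\delta n)$. For small $\tau$ it equals (19) with $f_{\rm reg}$ in place of $f$. The equality extends to the given $\tau$ by analyticity.

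For the second term, the sum in (16) converges absolutely and equals

$$
\int_0^r\frac{\omega(t)}t\;\frac1{2\pi i}\int_{\mathcal H}\exp\Big(z-\frac{\tau v\,z^{-\delta}}{t}\Big)\frac{dz}z\;dt.
$$

For $\delta<\frac12$ we have $\operatorname{Re}z^{-\delta}>0$, so Fubini's theorem allows us to integrate over $v$ first. The result is (19) with the integral term of (17) in place of $f$. This proves the claim, and dominated convergence gives (16).

The proof of (iii) used only Proposition 1, Lemma 2 and an exponential bound on the discontinuity. By Proposition 5 it applies also to $q$ and $m(s)$. ∎

**Theorem 2.** *In zero field and for every $0<T<1$, the Parisi distribution function $\alpha$ is real analytic on $(0,q)$. Its inverse $q(x)$ is real analytic on $0<x<m(1)$, except possibly at isolated points.*

*Proof.* The first assertion is contained in Proposition 1. By (B), $\alpha$ is strictly increasing on $(0,q)$, so the zeros of its derivative are isolated. Away from them the inverse is analytic. ∎

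For the last result, fix $b>0$. Let $w_{nk}$ be the Taylor polynomial of degree $n$ of $(b^{-1}\operatorname{artanh}\lambda)^k$, evaluated at $\lambda=\tanh b$. These weights lie in $[0,1]$, do not depend on temperature, and tend to $1$ as $n\to\infty$. Define the approximation of order $n$ by

$$
\mathcal F^{[n]}=\sum_{k=0}^nw_{nk}\,\mathcal F_k.
$$

**Theorem 3.** *There is an absolute constant $b_0$ such that for each $b\ge b_0$ there is $K_b$ with the following property. In zero field, for all $n$ and all $0\le T<1$,*

$$
\Big|\sup_{\text{trial states}}\mathcal F^{[n]}-f\Big|\le K_b\Big(\frac{\tanh b}{\tanh 2b}\Big)^n.
$$

*Proof.* The map $\xi=b^{-1}\operatorname{artanh}\lambda$ sends the disc $|\lambda|\le\tanh2b$ into the rectangle $|\operatorname{Re}\xi|\le2$, $|\operatorname{Im}\xi|\le\pi/(4b)$. For $b>\pi/(4d)$, Lemma 7 makes $\mathcal F(\chi_0,\mu_0,X,\xi\mu)-\mathcal F_0$ holomorphic in $\lambda$ on this disc and bounded by $K$.

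At $\lambda=\tanh b$ its value is $\mathcal F-\mathcal F_0$, and its Taylor polynomial of degree $n$ equals $\mathcal F^{[n]}-\mathcal F_0$. Cauchy's estimates therefore bound $|\mathcal F^{[n]}-\mathcal F|$ by the stated quantity, uniformly over temperatures and trial states. Taking suprema and using Lemma 6 completes the proof. ∎

## VIII. Conclusions

In zero field, the expansion at the critical point determines the Parisi solution at every temperature $0<T<1$, although the free-energy series diverges at all of them. The ground-state energy follows from (16) by the further limit $\tau\uparrow1$. The divergence comes from the zeros of $\cosh h$ at $\pm i\pi/2$. At leading order, replica-symmetry breaking affects only the prefactor in (1), through the coefficient $3$ in (12). The expansion in the order-parameter function, once reweighted, gives polynomial functionals whose error decreases geometrically at a rate independent of temperature.

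Some questions remain open. We proved summability of the series for $q$ and $m$, but not their divergence. We established the ordinary Borel integral only near $T_c$, and at lower temperatures we need the additional factor in (16). We have not evaluated the constants in Theorem 3 or decided whether its weights can be omitted at low temperatures. It would also be natural to extend the construction to a magnetic field and to models with a discontinuous transition.
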